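# The minimax risk of relative error regression for censored data: arbitrary designs and regression functions that approach zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relative error regression when the regression function $\mu$ is Hölder smooth but may come arbitrarily close to zero. We assume a conditional kurtosis bound on the inverse lifetime, and continuous independent right censoring whose survival function stays above a known constant on the range of the lifetimes. For every covariate law on $\mathbb R^d$ and every smooth lower envelope for $\mu$, we find the minimax squared relative error, capped at one, up to constants that depend on neither. When the smoothness is known, a local polynomial relative least squares fit attains it. A selection rule adapts to any countable list of smoothness classes. For the uncapped error and known smoothness, a modified predictor loses at most a factor $\log n$ in probability, and this loss is sometimes necessary. In a planar example the local linear relative fit has risk $O(n^{-2/3})$. The classical local linear, log-linear and local constant relative fits on square windows have risk at least of order $n^{-1/2}$ there, for every deterministic bandwidth function.

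**Table of contents**

1. Introduction
2. The model
3. Hypotheses and main results
4. Comparative study
5. Proofs and auxiliary results
6. Appendix
7. Conclusion

## 1. Introduction

Lifetimes, costs and concentrations often range over several orders of magnitude, and their predictions are then judged in percentage terms. Let $T>0$ be such a response, and let $X\in\mathbb R^d$ be a covariate with law $P$. Park and Stefanski (1998) showed that the mean squared relative error $\mathbb E(1-f(X)/T)^2$ is minimized by
$$\mu(x)=\frac{\mathbb E[T^{-1}\mid X=x]}{\mathbb E[T^{-2}\mid X=x]} .$$
We measure a predictor $f$ by its excess error and by its capped relative error:
$$\mathcal E(f)=\mathbb E\Big(1-\frac{f(X)}T\Big)^2-\mathbb E\Big(1-\frac{\mu(X)}T\Big)^2,\qquad \mathcal D(f)=\int\min\Big\{1,\Big(\frac f\mu-1\Big)^2\Big\}\,dP .$$

Relative error criteria were studied in parametric models by Chen et al. (2010). Jones et al. (2008) introduced local constant and local linear estimators of $\mu$. Bouhadjera, Ould Saïd and Remita (2019) treated the local constant estimator under right censoring, and Bouhadjera and Ould Saïd (2020) the local linear one. The simulations of the last paper suggest that combining the local linear fit with the relative loss is much better than using either alone. Its hypotheses, however, confine $T$ between two positive constants. Relative and absolute errors are then equivalent, and the usual rate of Stone (1982) cannot be improved. The minimax theory of Chichignoud (2012) for multiplicative noise also keeps the regression function away from zero.

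The two errors differ when $\mu$ approaches zero. Taking logarithms does not settle that case, because $\log\mu$ is singular at the zeros of a smooth $\mu$. Several lines of work treat parts of the difficulty.

* Rates that depend on the level of the unknown function were obtained, in other models, by Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016). The latter impose a flatness condition near zeros when the smoothness exceeds two.
* Rates that depend on the design were obtained for additive noise by Gaïffas (2005), Schmidt-Hieber and Zamolodtchikov (2024) and Zamolodtchikov (2026), under regularity conditions on the design.
* Pathak, Wainwright and Xiao (2024) treat general designs for ellipsoids and additive noise.
* Baraud and Chen (2024) give Hellinger bounds with logarithmic factors for arbitrary designs, when the response is modelled by a specified exponential family.

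In this paper we determine the risk for every design and every level of $\mu$. Suppose that $\mu$ is $(\beta,L)$-Hölder. Let $r_n(x)$ be the largest radius $r$ such that
$$n\int_{|y-x|<r}\min\{1,L^2r^{2\beta}/\mu(y)^2\}\,P(dy)\le1,$$
and put
$$R_n(\mu,P)=\int\min\{1,L^2r_n(x)^{2\beta}/\mu(x)^2\}\,P(dx).$$
Under a kurtosis bound on $1/T$ and independent censoring that is not too heavy (H1 and H3 below), a local polynomial relative least squares estimator has capped risk at most a constant times $R_n(\mu,P)$. It uses $\beta$, $L$ and a lower bound on the censoring survival function. It does not use the design law, the noise law or the position of the zeros. Conversely, for every $(\beta,L/2)$-Hölder envelope $m$, no estimator beats the order $R_n(m,P)$ over the class $\{\mu\ge m\}$. The constants do not depend on $P$, $m$, $L$ or $n$. We know of no earlier characterization of this kind.

For $\mathcal E$, the same rate holds in probability up to a factor $\log n$. We also prove, in a planar example with square windows, the advantage of the combined method that Bouhadjera and Ould Saïd (2020) observed numerically.

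Section 2 defines the estimators and Section 3 states the main results. Section 4 gives explicit rates and comparisons. The proofs are in Section 5, and the classical results that they use are recalled in Section 6.

## 2. The model

We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=1_{\{T\le C\}}$. The censoring time $C\in(0,\infty]$ has survival function $\overline G=1-G$, and $F$ is the law of $T$. Fix $\beta,L>0$ and $g\in(0,1]$. Put $\ell=\lceil\beta\rceil-1$, and let $U(x)$ be the vector of monomials of degree at most $\ell$.

The estimator uses three disjoint subsamples $I_1,I_2,I_3$ of the same size $N\ge3$.

**Step 1: the cells.** Draw independent uniform variables $V_i$ on $(0,1)$. For $i\in I_1$ with $\delta_i=1$, put $\rho_i=(Y_i\sqrt{V_i}/L)^{1/\beta}$. Define
$$\widehat r(x)=\min_{i\in I_1,\ \delta_i=1}\{\rho_i+|x-X_i|\},\qquad b(x)=L\,\widehat r(x)^\beta . \tag{2.1}$$
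Assign $x$ to the smallest index that attains the minimum. The nonempty cells form a partition $\mathcal A$ of $\mathbb R^d$, and we call $X_i$ the centre of its cell. Short lifetimes give small $\rho_i$, so the partition is finer where $\mu$ is small.

**Step 2: the weights.** Let $Z(t)=\#\{i\in I_2:Y_i\ge t\}$. The Kaplan–Meier estimator of $\overline G$ is
$$\overline G_N(t)=\prod_{i\in I_2:\ Y_i\le t,\ \delta_i=0}\big(1-1/Z(Y_i)\big).$$
As in Koul, Susarla and Van Ryzin (1981), we weight by its inverse. For $i\in I_3$, put
$$\Delta_i=\delta_i/\max\{\overline G_N(Y_i),g\}.$$

**Step 3: the fit.** On each $A\in\mathcal A$, let $\widehat\mu$ be the polynomial $p$ of degree at most $\ell$ that minimizes
$$\sum_{i\in I_3:\ X_i\in A}\Delta_i\Big(\frac{Y_i-p(X_i)}{Y_i+b(X_i)}\Big)^2 . \tag{2.2}$$
If there are several minimizers, take the one whose coefficient vector has least norm.

The excess $\mathcal E$ can be infinite if a predictor overshoots near a zero of $\mu$. We therefore also need an error bound. For a positive semidefinite matrix $M$, write
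$$\|w\|_{M^-}=\sup\{w^\top z:z^\top Mz\le1\}.$$
This is a Euclidean norm on the range of $M$, it is infinite elsewhere, and it decreases when $M$ increases. With sums taken as in (2.2), put
$$M_A=\sum\frac{\Delta_i\,U(X_i)U(X_i)^\top}{(Y_i+b(X_i))^2},\qquad \Gamma_A=\sum\delta_i\min\Big\{1,\frac{b(X_i)^2}{Y_i^2}\Big\},$$
$$W(x)=b(x)+c_0\sqrt{1+\Gamma_A}\;\|U(x)\|_{M_A^-},\qquad x\in A. \tag{2.3}$$
The constant $c_0$ is fixed in the proof of Theorem 3.3. If all of $I_1$ is censored, set $\mathcal A=\emptyset$, $\widehat\mu=0$ and $\widehat r=W=\infty$.

Now let $K$ be odd and $N=\lfloor n/(2K+1)\rfloor$. Perform Step 1 once. Repeat Steps 2 and 3 on $K$ disjoint pairs of subsamples, obtaining $(\widehat\mu_k,W_k)$ for $k\le K$. Define
$$\underline\mu=\max\{0,\ \operatorname{median}_k(\widehat\mu_k-W_k)\},\qquad\overline\mu=\operatorname{median}_k(\widehat\mu_k+W_k). \tag{2.4}$$
If $N<3$, set $\underline\mu=0$ and $\overline\mu=\infty$.

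**Remark 1.** For $1<\beta\le2$, (2.2) is the censored local linear relative error criterion of Bouhadjera and Ould Saïd (2020), with a cell in place of the kernel window and with $b$ added to the denominator. The term $b$ prevents the fit from giving a very short lifetime more weight than the polynomial approximation justifies. We do not use the bias bound $O(h^3)$ stated in that paper. A local linear fit with bandwidth $h$ generally has bias of order $h^2$.

**Remark 2.** The partition (2.1) is a Johnson–Mehl tessellation; see Møller (1992). Ordinary Voronoi cells of a subsample are used by Györfi and Weiss (2021). The median in (2.4) is the device of Nemirovsky and Yudin (1983).

## 3. Hypotheses and main results

Let $\mathcal H(\beta,L)$ be the set of $\ell$ times differentiable functions on $\mathbb R^d$ such that
$$\|D^\ell f(x)-D^\ell f(y)\|\le L|x-y|^{\beta-\ell}$$
in operator norm. The Taylor polynomial of such an $f$ at $x$ approximates $f(y)$ within $L|y-x|^\beta$. Fix $\kappa>1$.

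* **H1.** $\mathbb E[T^{-4}\mid X]\le\kappa\,\mathbb E[T^{-2}\mid X]^2<\infty$ almost surely.
* **H2.** $\mu$ agrees $P$-almost everywhere with a function in $\mathcal H(\beta,L)$, still denoted by $\mu$.
* **H3.** $C$ is independent of $(X,T)$, $G$ is continuous on $[0,\infty)$, and $\overline G(T)\ge g$ almost surely.

Unless stated otherwise, the constants $c,c',c_0,\dots$ and those implied by $\lesssim$ and $\asymp$ depend only on $\beta,d,\kappa,g$.

### 3.1. Comments on the hypotheses

Nothing is assumed about $P$. It may have atoms, singular parts or unbounded support. H1 is free of scale. It holds for some $\kappa$ whenever $T=m(X)\varepsilon$, with $\varepsilon$ independent of $X$ and $\mathbb E\varepsilon^{-4}<\infty$. No positive moment of $T$ is needed. In H2, $\mu$ is positive $P$-almost everywhere, but it may vanish on a null set and change sign outside the support. H3 is the usual follow-up condition of this literature, and it includes uncensored data.

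Let $m$ be measurable and positive $P$-almost everywhere, and let $B(x,r)$ denote the open ball. For real $n>0$, define
$$\psi_x(r)=\min\Big\{1,\frac{L^2r^{2\beta}}{m(x)^2}\Big\},\qquad J(x,r)=\int_{B(x,r)}\psi_y(r)\,P(dy),$$
$$r_n(x)=\sup\{r:J(x,r)\le1/n\},\qquad R_n(m,P)=\int\psi_x(r_n(x))\,P(dx),$$
with $\psi_x(\infty)=1$. The function $r_n$ is analogous to the critical radius of a Schrödinger operator (Fefferman, 1983; Shen, 1995).

**Theorem 3.1.** *Under H1–H3, for $n\ge9$ and $N=\lfloor n/3\rfloor$,*
$$\mathbb E\,\mathcal D(\widehat\mu)\lesssim R_n(\mu,P).$$

Let $\mathcal M(m,P)$ be the set of laws of $(X,T,C)$ that satisfy H1–H3, with $X\sim P$ and $\mu\ge m$ $P$-almost everywhere.

**Theorem 3.2.** *Let $P$ be any probability on $\mathbb R^d$. Let $m\in\mathcal H(\beta,L/2)$ be positive $P$-almost everywhere, and let $n\ge9$. For every estimator $\widehat f$, there is an uncensored law in $\mathcal M(m,P)$ under which*
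$$\mathbb P\big\{\kappa\,\mathcal E(\widehat f)\ge\mathcal D(\widehat f)\ge c\,R_n(m,P)\big\}\ge\tfrac13 .$$
*Moreover,*
$$\inf_{\widehat f}\sup_{\mathcal M(m,P)}\mathbb E\,\mathcal D(\widehat f)\ \asymp\ \sup_{\mathcal M(m,P)}\mathbb E\,\mathcal D(\widehat\mu)\ \asymp\ R_n(m,P).$$

Thus the single estimator $\widehat\mu$ is minimax, up to constants, over all these classes at once. The next result concerns the uncapped error.

**Theorem 3.3.** *Assume H1–H3. Let $0<\alpha<1/2$, and let $K$ be the smallest odd integer with $K\ge8\log(n/\alpha)$. With probability at least $1-\alpha$, we have $\underline\mu\le\mu\le\overline\mu$ $P$-almost everywhere. Also,*
$$\mathbb E[\mathcal D(\underline\mu)+\mathcal D(\overline\mu)]\lesssim R_{n/K}(\mu,P).$$
*Consequently, with probability at least $1-2\alpha$,*
$$\mathcal E(\underline\mu)\lesssim\alpha^{-1}R_{n/K}(\mu,P)\lesssim\alpha^{-1}\log(n/\alpha)\,R_n(\mu,P).$$

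For the capped error, the smoothness can be selected from the data.

**Theorem 3.4.** *Fix a sequence $(\beta_j,L_j)_{j\ge1}$. There is an estimator $\widetilde\mu$, depending only on this sequence and on $\kappa,g$, with the following property. If $n\ge18$, H1 and H3 hold, and H2 holds with $(\beta,L)=(\beta_j,L_j)$ for some $j\le n$, then*
$$\mathbb E\,\mathcal D(\widetilde\mu)\lesssim R_n(\mu,P)+\frac{\log(1+j)}n .$$
*If the sequence lists all positive rational pairs, then $\mathbb E\,\mathcal D(\widetilde\mu)\le c(\beta,L,d,\kappa,g)\,R_n(\mu,P)$ whenever H1–H3 hold with $\beta$ rational.*

The upper bounds rest on a decomposition into three terms. Take $m=\mu$ in the definition of $\psi$. Write $\mathbb E'$ for expectation given Steps 1 and 2, and put
$$\chi(t)=\frac{\overline G(t)}{\max\{\overline G_N(t),g\}}-1.$$
We shall show that
$$\mathbb E'\!\int\min\Big\{1,\frac{(\widehat\mu-\mu)^2+W^2}{\mu^2}\Big\}dP\ \lesssim\ \frac{\#\mathcal A}N+\int\psi_x(\widehat r(x))\,P(dx)+\int\chi^2\,dF. \tag{3.1}$$
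The three terms are the variance, the bias and the cost of estimating $G$. The following propositions establish (3.1) and bound its right side.

Call a finite family of balls $B(x_j,r_j)$ a *packing* if the doubled balls $B(x_j,2r_j)$ are disjoint. Put
$$R_n^*(m,P)=\sup_{\text{packings}}\ \sum_j\min\{1/n,\ J(x_j,r_j)\}.$$

**Proposition 3.5.** *For all $n>0$, $R_n\asymp R_n^*$. Hence:*

* *$R_n\gtrsim\min(1,1/n)$;*
* *$R_{n/K}\lesssim KR_n$ for $K\ge1$;*
* *$R_n(m',P)\lesssim R_n(m,P)$ if $m'\ge m$;*
* *multiplying $L$ by a factor in $[1,2]$ changes $R_n$ by a bounded factor.*

**Proposition 3.6.** *Under H1 and H3,*
$$\mathbb E\Big[\frac{\#\mathcal A}N+\int\psi_x(\widehat r(x))\,P(dx)\Big]\lesssim R_N(\mu,P).$$

**Proposition 3.7.** *Under H3, $\mathbb E\int\chi^2\,dF\lesssim1/N$.*

For a cell $A$, let $p_A$ be the Taylor polynomial of $\mu$ at its centre. Let $v_A$ be the coefficient vector of the fitted polynomial minus that of $p_A$. For a fresh copy $(X,T)$, put
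$$\Psi_A=\int_A\psi_x(\widehat r(x))\,P(dx),\qquad\Xi_A=\mathbb E'[\chi(T)^21_A(X)].$$

**Proposition 3.8.** *Under H1–H3, for every cell $A$,*
$$\mathbb E'[v_A^\top M_Av_A]\lesssim1+N(\Psi_A+\Xi_A), \tag{3.2}$$
$$\mathbb E'\!\int_A\min\Big\{1,\frac{(\widehat\mu-\mu)^2+W^2}{\mu^2}\Big\}dP\lesssim(1+c_0^2)\Big(\frac1N+\Psi_A+\Xi_A\Big). \tag{3.3}$$

## 4. Comparative study

The comparisons in this section are proved rather than simulated. Constants may now also depend on $L$ and on the fixed parameters of each example.

### 4.1. Effect of zeros

**Corollary 4.1.** *Let $P$ be uniform on $[0,1]^d$, and let $m(x)=(x_1+\dots+x_k)^q$, with integers $1\le k\le d$ and $1\le q<\beta$. The minimax capped risk over $\mathcal M(m,P)$ is of order*
$$n^{-2\beta/(2\beta+d)}+n^{-\beta k/(\beta k+q(d-k))}.$$

The first term is Stone's rate. For $k=1$, the second is the rate for estimating a boundary of smoothness $\beta/q$ (Korostelev and Tsybakov, 1993), although the regression function has no jump. In the local linear case $\beta=2$, with $k=q=1$, the risk is $n^{-4/(d+4)}+n^{-2/(d+1)}$. A simple zero along a face therefore leaves the rate unchanged in dimensions one and two, and slows it from dimension three on.

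### 4.2. Effect of the design

**Corollary 4.2.** *Assume H1–H3. Let $P$ be any law on $[0,1]^d$ such that $\int\mu^{-\gamma}dP\le A_0$, where $0<\gamma\le2$. Then*
$$\mathbb E\,\mathcal D(\widehat\mu)\lesssim n^{-\beta\gamma/(\beta\gamma+d)} .$$
*If $A_0$ is large enough, no estimator improves this order uniformly over these laws.*

By (5.1) below, $\int\mu^{-2}dP\le\kappa\,\mathbb ET^{-2}$. So under H1–H3, the condition $\mathbb ET^{-2}<\infty$ gives Stone's rate in capped relative error for every design on the cube.

### 4.3. Effect of outliers

If all the lifetimes observed near a point happen to be large outliers, a predictor may overshoot there by a huge factor. For this reason the logarithm in Theorem 3.3 cannot be removed in general.

**Proposition 4.3.** *Let $\kappa\ge2$. There are designs $P_n$ and constant envelopes $m_n$ such that $R_n(m_n,P_n)\lesssim1/\log n$, while*
$$\inf_{\widehat f}\sup_{\mathcal M(m_n,P_n)}\mathbb P\{\mathcal E(\widehat f)\ge1/24\}\to1 .$$

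### 4.4. Comparison with other local estimators

Let $X=(X^{(1)},X^{(2)})$ be uniform on $[0,1]^2$, and let $T=X^{(1)}\varepsilon$, without censoring. Here $\varepsilon$ is independent of $X$, nondegenerate lognormal, and scaled so that $\mu(x)=x_1$. On the square window $\{y:|y-x|_\infty\le h(x)\}$, consider:

1. the classical local linear least squares fit of $T$;
2. the exponential of the local linear least squares fit of $\log T$;
3. the local constant relative fit $\sum T_i^{-1}/\sum T_i^{-2}$.

The first two are multiplied by $1/\mathbb E\varepsilon$ and $e^{-\mathbb E\log\varepsilon}$ respectively, so that all three target $\mu$. Each is set to zero if the window holds fewer than three points.

**Theorem 4.4.** *In this model, the local linear version of $\widehat\mu$ (with $\beta=2$ and $L=1$) satisfies $\mathbb E\,\mathcal D(\widehat\mu)\lesssim n^{-2/3}$. Each of the estimators 1–3 has capped risk $\gtrsim n^{-1/2}$, for every nonrandom measurable $h:[0,1]^2\to(0,1]$. The function $h$ may depend on $n$ and on the true law.*

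The theorem does not cover windows that are stretched along the zero set.

## 5. Proofs and auxiliary results

Put $\xi=\mu(X)/T$. By the definition of $\mu$,
$$s(X):=\mathbb E[\xi\mid X]=\mathbb E[\xi^2\mid X].$$
Jensen's inequality gives $s\le1$. H1 gives $\mathbb E[\xi^4\mid X]\le\kappa s^2$, and Hölder's inequality then gives $s\le s^{2/3}(\kappa s^2)^{1/3}$. With the Paley–Zygmund inequality, we obtain
$$\kappa^{-1}\le s\le1,\qquad\mathbb E[\xi^4\mid X]\le\kappa,\qquad\mathbb P\Big(\xi^2\ge\frac1{2\kappa}\,\Big|\,X\Big)\ge\frac1{4\kappa}. \tag{5.1}$$
Under H3 it follows that, for every $a\in[0,\infty]$,
$$\frac g{8\kappa^2}\min(1,a)\le\mathbb E[\delta\min(1,a\xi^2)\mid X]\le\min(1,a). \tag{5.2}$$
Expanding the square gives
$$\mathcal E(f)=\int s\,(f/\mu-1)^2\,dP. \tag{5.3}$$
Thus $\mathcal D\le\kappa\mathcal E$ always, and $\mathcal E(f)\le\mathcal D(f)$ when $0\le f\le\mu$. We often use the inequality $\psi_x(ar)\le a^{2\beta}\psi_x(r)$, valid for $a\ge1$.

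### Proof of Proposition 3.5

For $n\le1$, both quantities equal one. Let $n>1$. The function $J(x,\cdot)$ increases from $0$ to $1$, so $0<r_n(x)<\infty$. Since $J(y,r+|x-y|)\ge J(x,r)$, the function $r_n$ is 1-Lipschitz.

*Step 1: $R_n\lesssim R_n^*$.* Choose a maximal family of points $x_j$ such that the balls $B(x_j,t_j/30)$, with $t_j=r_n(x_j)$, are disjoint. This family is countable. For every $x$, some $j$ satisfies
$$|x-x_j|<\frac{r_n(x)+t_j}{30}\le\frac{2t_j+|x-x_j|}{30}.$$
So the balls $B_j=B(x_j,t_j/10)$ cover $\mathbb R^d$.

If the doubles of $B_j$ and $B_k$ meet, then $|t_j-t_k|\le(t_j+t_k)/5$, and hence $2/3\le t_k/t_j\le3/2$. Comparing volumes, each doubled ball meets at most $45^d$ others. Greedy colouring splits the family into at most $45^d+1$ subfamilies with disjoint doubles.

On $B_j$ we have $r_n\le11t_j/10$. Also $J(x_j,t_j/10)\le1/n$. Therefore
$$R_n\le11^{2\beta}\sum_jJ(x_j,t_j/10)\le11^{2\beta}(45^d+1)R_n^*.$$

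*Step 2: $R_n^*\lesssim R_n$.* Let $\nu$ be the law of a pair $(X,\rho)$ with $X\sim P$ and $\mathbb P(\rho\le r\mid X=x)=\psi_x(r)$. The height $\rho$ has a continuous law. Define the cones
$$Q(x,r)=\{(y,t):t>0,\ t+|y-x|<r\}.$$
They satisfy $\nu(Q(x,2r))\ge J(x,r)$.

For a packing, the cones $Q(x_j,2r_j)$ are disjoint. Cut each one horizontally so that its lower part $E_j$ has mass $\min\{1/n,J(x_j,r_j)\}$. If $(y,t)\in E_j$, then $Q(y,t)\subset E_j$. Thus $J(y,t/2)\le1/n$, and so $t\le2r_n(y)$. It follows that
$$\sum_j\nu(E_j)\le\int\psi_y(2r_n(y))\,P(dy)\le4^\beta R_n .$$

The four listed properties are immediate for $R_n^*$, so they also hold for $R_n$. ∎

### Proof of Proposition 3.6

By (5.2),
$$c\,\psi_x(r)\le\mathbb P(\delta_i=1,\ \rho_i\le r\mid X_i=x)\le\psi_x(r). \tag{5.4}$$
One uncensored point with $X_i\in B(x,r)$ and $\rho_i\le r$ forces $\widehat r(x)\le2r$. Hence
$$\mathbb P(\widehat r(x)>2r)\le e^{-cNJ(x,r)}.$$
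Letting $r$ decrease to $r_{N/k}(x)$ gives $\mathbb P(\widehat r(x)>2r_{N/k}(x))\le e^{-ck}$ for integers $1\le k<N$. For $k\ge N$ the radius $r_{N/k}$ is infinite. Split according to the first $k$ for which $\widehat r(x)\le2r_{N/k}(x)$. Proposition 3.5 then gives
$$\mathbb E\int\psi_x(\widehat r(x))\,P(dx)\le4^\beta\sum_{k=1}^Ne^{-c(k-1)}R_{N/k}\lesssim R_N. \tag{5.5}$$
Since $N-1\ge N/2$, the same bound holds for the function $\widehat r_{-i}$ computed without observation $i$.

Suppose that the cell of $i$ contains a point $x$. For every other uncensored $j\in I_1$,
$$\rho_i\le\rho_j+|x-X_j|-|x-X_i|\le\rho_j+|X_i-X_j|.$$
Thus $\delta_i=1$ and $\rho_i\le\widehat r_{-i}(X_i)$. By (5.4) and (5.5), this event has probability $\lesssim R_N$. Summing over $i\in I_1$ completes the proof. ∎

### Proof of Proposition 3.7

Let $\Lambda=-\log\overline G$ and $Y^*=\max_{i\in I_2}Y_i$. Take $t$ with $\overline G(t)\ge g$. Then $|\chi(t)|\le|\overline G_N(t)-\overline G(t)|/g$. By (A1) in the Appendix,
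$$\mathbb E\big(\overline G_N(t)-\overline G(t\wedge Y^*)\big)^2\le g^{-2}\int_0^t\mathbb E\frac{1_{\{Z(u)>0\}}}{Z(u)}\,d\Lambda(u).$$
We also have
$$\big(\overline G(t\wedge Y^*)-\overline G(t)\big)^2\le\int_0^t1_{\{Z(u)=0\}}\,d\Lambda(u).$$
The variable $Z(u)$ is binomial with success probability $\mathbb P(T\ge u)\overline G(u)$. Therefore
$$\mathbb E\chi(t)^2\lesssim\int_0^t\mathbb E\frac1{1+Z(u)}\,d\Lambda(u)\le\int_0^t\frac{d\Lambda(u)}{N\,\mathbb P(T\ge u)\,\overline G(u)}.$$
Integrate with respect to $F(dt)$. Fubini's theorem cancels the factor $\mathbb P(T\ge u)$. What remains is at most
$$N^{-1}\int_{\{\overline G\ge g\}}\overline G^{-2}\,dG\le\frac1{Ng}.\qquad∎$$

### Proof of Proposition 3.8

Fix $A$ and drop it from the subscripts of $M_A$, $v_A$ and $\Gamma_A$. On $A$ we have $|\mu-p_A|\le b$. Define, with all functions evaluated at $X$,
$$u=\frac U{\mu+b},\qquad\zeta=\frac{\mu+b}{T+b},\qquad e=\frac{T-p_A}{T+b},\qquad\theta=\frac b{\mu+b}.$$
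Then $M=\sum\Delta_i\zeta_i^2u_iu_i^\top$. The normal equations read $Mv=S$, where $S=\sum\Delta_i\zeta_ie_iu_i$. In particular, $v^\top Mv=\|S\|_{M^-}^2$.

The first lemma shows that adding $b$ to the denominator changes the mean of the score only slightly.

**Lemma 5.1.** *On $A$, we have $\mathbb E'[\Delta e^2+\Delta^2\zeta^2e^2\mid X]\lesssim1$. The function $a(x)=\mathbb E'[\Delta\zeta e\mid X=x]$ satisfies $\int_Aa^2\,dP\lesssim\Psi_A+\Xi_A$.*

*Proof.* The number $\zeta$ lies between $1$ and $\xi$, and $|e-(1-\zeta)|\le\theta\zeta$. Since $\Delta\le1/g$, the first claim follows from (5.1).

We have $1/\zeta=(1-\theta)/\xi+\theta$, which gives $|\zeta-\xi|=\theta\zeta|1-\xi|$. Hence
$$|\zeta e-\xi(1-\xi)|\le3\theta(1+\xi)^3 .$$
As $\mathbb E[\xi(1-\xi)\mid X]=0$, it follows that $|\mathbb E'[\zeta e\mid X]|\lesssim\theta$.

Finally, $\mathbb E'[\Delta\mid X,T]=1+\chi(T)$. The Cauchy–Schwarz inequality yields
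$$a(x)^2\lesssim\theta(x)^2+\mathbb E'[\chi(T)^2\mid X=x].$$
Since $\theta(x)^2\le\psi_x(\widehat r(x))$, the second claim follows. ∎

The matrix $M$ need not concentrate, and it may be singular. To deal with this, divide $I_3$, for the proof only, into three groups of size at least $\lfloor N/3\rfloor$. Write
$$M=M_1+M_2+M_3,\qquad S=S_1+S_2+S_3,\qquad\Gamma=\Gamma_1+\Gamma_2+\Gamma_3,$$
with indices read modulo 3. Put
$$\lambda_j(x)=\|u(x)\|_{M_j^-}^2,\qquad\Theta_j=\int_A\min(1,\lambda_j)\,dP.$$
Define $\lambda$ and $\Theta$ in the same way from $M$. Then $\Theta\le\Theta_j$ for every $j$.

The next lemma uses the leverage argument of Forster and Warmuth (2002); see also Mourtada, Vaškevičius and Zhivotovskiy (2021).

**Lemma 5.2.** *$\mathbb E'\Theta_j\lesssim1/N$.*

*Proof.* Add an independent observation, indexed by $0$, to group $j$. Put $z_i=1_A(X_i)\sqrt{\Delta_i}\,\zeta_iu_i$. In the enlarged group, the leverages $z_i^\top(\sum_kz_kz_k^\top)^+z_i$ are exchangeable, and their sum is at most the length of $U$.

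The leverage of $z_0$ equals $t/(1+t)$, where $t=\|z_0\|_{M_j^-}^2$. It equals one if $t=\infty$. Hence $\mathbb E'\min(1,t)\lesssim1/N$. On the other hand, $\Delta\ge\delta$ and $\zeta\ge\min(1,\xi)$, so
$$\min(1,t)\ge1_A(X_0)\,\delta_0\min(1,\xi_0^2)\,\min(1,\lambda_j(X_0)).$$
The lemma now follows from (5.2). ∎

**Lemma 5.3.** *The variable $Q_j=\|S_j\|^2_{(M_j+M_{j+1})^-}$ satisfies $\mathbb E'Q_j\lesssim1+N(\Psi_A+\Xi_A)$.*

*Proof.* Condition also on group $j+1$. Write $S_j=S'+S''$, where $S'$ collects the terms with $\lambda_{j+1}(X_i)>1$.

By the Cauchy–Schwarz inequality, $\|S'\|_{M_j^-}^2$ is at most the sum of $\Delta_ie_i^2$ over those terms. By Lemma 5.1, its conditional mean is $\lesssim N\Theta_{j+1}$.

The terms of $S''$ are conditionally independent and lie in the range of $M_{j+1}$. The conditional mean of $\|S''\|^2_{M_{j+1}^-}$ is a variance plus a squared mean. By Lemma 5.1, it is at most a constant times
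$$N\Theta_{j+1}+N^2\Big(\int_{A\cap\{\lambda_{j+1}\le1\}}|a|\sqrt{\lambda_{j+1}}\,dP\Big)^2\le N\Theta_{j+1}\Big(1+N\int_Aa^2\,dP\Big).$$
Since $Q_j\le2\|S'\|^2_{M_j^-}+2\|S''\|^2_{M_{j+1}^-}$, Lemmas 5.1 and 5.2 give the result. ∎

We have $v^\top Mv\le3\sum_jQ_j$, which proves (3.2).

For (3.3), first consider the points where $b\ge\mu$. There the integrand is at most $1=\psi_x(\widehat r(x))$. At the other points, $\mu+b\le2\mu$. If moreover $\lambda<\infty$, then
$$|\widehat\mu-\mu|\le b+2\mu\sqrt{\lambda\,v^\top Mv},\qquad W\le b+2c_0\mu\sqrt{\lambda(1+\Gamma)} .$$
If $\lambda=\infty$, the integrand is at most $1=\min(1,\lambda)$. The integral in (3.3) is therefore at most a constant times
$$\Psi_A+(1+c_0^2)\,\Theta\,(1+\Gamma+v^\top Mv)\le\Psi_A+3(1+c_0^2)\sum_j\Theta_{j+2}\,(1+\Gamma_j+Q_j).$$
Under $\mathbb E'$, the factor $\Theta_{j+2}$ is independent of $(\Gamma_j,Q_j)$. Also $\mathbb E'\Gamma_j\le N\Psi_A$ by (5.2). Lemmas 5.2 and 5.3 now give (3.3). ∎

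### Proof of Theorem 3.1

Summing (3.3) over the cells gives (3.1). When $\mathcal A$ is empty, (3.1) also holds, because its second term then equals one. Propositions 3.5–3.7 give
$$\mathbb E\int\min\Big\{1,\frac{(\widehat\mu-\mu)^2+W^2}{\mu^2}\Big\}\,dP\lesssim R_N+\frac1N\lesssim R_N. \tag{5.6}$$
For $N=\lfloor n/3\rfloor$, Proposition 3.5 gives $R_N\lesssim R_n$. ∎

### Proof of Theorem 3.2

The upper bound follows from Theorem 3.1, since $R_n(\mu,P)\lesssim R_n(m,P)$ on $\mathcal M(m,P)$. For the lower bound we use Assouad's method (see Tsybakov, 2009).

*Step 1: the alternatives.* Choose a packing with $\sum_j\min\{1/n,J(x_j,r_j)\}\ge R_n^*(m,P)/2$. Fix a smooth function $\phi$ with $0\le\phi\le1$, equal to one on $B(0,1)$ and compactly supported in $B(0,2)$. For $\omega_j\in\{0,1\}$, put
$$\phi_j=a_j\,\phi\Big(\frac{\cdot-x_j}{r_j}\Big),\qquad\mu_\omega=m+\sum_j\omega_j\phi_j,\qquad0\le a_j\le c_1Lr_j^\beta .$$
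The supports are disjoint. So $\mu_\omega\in\mathcal H(\beta,L)$ if $c_1\le1$ is small enough.

The number $D_j=\int\min(1,\phi_j^2/m^2)\,dP$ is continuous in $a_j$. It vanishes at $a_j=0$, and it is at least $c_1^2J(x_j,r_j)$ at the largest allowed value. For any $c_2\le c_1^2$, we may therefore choose $a_j$ so that
$$D_j=c_2\min\{1/n,J(x_j,r_j)\}.$$

Let $C=\infty$ and $T=\mu_\omega(X)\varepsilon$. Here $\varepsilon$ is independent of $X$, and $\log\varepsilon\sim\mathcal N(3\sigma^2/2,\sigma^2)$ with $e^{4\sigma^2}=\kappa$. Then $\mathbb E\varepsilon^{-1}=\mathbb E\varepsilon^{-2}$, so the regression function is $\mu_\omega$. H1 holds with equality.

*Step 2: neighbouring alternatives are close.* Suppose that $\omega$ and $\omega'$ differ only at $j$. The Hellinger affinity for one observation is
$$\int\exp\Big\{-\frac{\log^2(1+\phi_j/m)}{8\sigma^2}\Big\}\,dP\ge1-c'D_j .$$
For $n$ observations it is at least $1-c'c_2$. Choose $c_2$ so small that the total variation distance is at most $1/5$.

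*Step 3: the loss separates them.* For $y'\ge y>0$ and any real $f$,
$$\max\Big\{\Big|\frac fy-1\Big|,\Big|\frac f{y'}-1\Big|\Big\}\ge\frac{y'-y}{y'+y}\ge\frac13\min\Big\{1,\frac{y'}y-1\Big\}.$$
So on $B(x_j,2r_j)$, the capped losses of $\widehat f$ against $m$ and against $m+\phi_j$ add up to at least $D_j/9$. Let $\widehat\omega_j$ select the smaller of the two losses. Then
$$\mathcal D(\widehat f)\ge\frac H{18},\qquad\text{where }H=\sum_jD_j1_{\{\widehat\omega_j\ne\omega_j\}}.$$
Under the uniform prior on $\omega$, Step 2 gives $\mathbb EH\ge\frac25\sum_jD_j$. Since $H\le\sum_jD_j$, we obtain $\mathbb P(H\ge\frac1{10}\sum_jD_j)\ge1/3$. This inequality then holds for some fixed $\omega$. Proposition 3.5 and (5.3) finish the proof. ∎

### Proof of Theorem 3.3

If $N<3$, then $R_{n/K}\gtrsim1$ and the claims are trivial. Otherwise, condition on Step 1, and fix a cell $A$ and one repetition.

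By (3.2), Proposition 3.7 and Markov's inequality, $v_A^\top M_Av_A\lesssim1+N\Psi_A$ with probability at least $7/8$.

By (5.2), the mean $\eta$ of $\Gamma_A$ is at least $cN\Psi_A$. Its variance is at most $\eta$. Chebyshev's inequality gives $\eta\le32+2\Gamma_A$ with probability at least $7/8$.

Hence there is $c_0=c_0(\beta,d,\kappa,g)$ such that, with probability at least $3/4$,
$$v_A^\top M_Av_A\le c_0^2(1+\Gamma_A).$$
On this event, $|\widehat\mu-\mu|\le W$ throughout $A$.

The repetitions are independent given Step 1, and there are at most $n$ cells. By Hoeffding's inequality, with probability at least $1-ne^{-K/8}\ge1-\alpha$, the event holds in every cell for more than half of the repetitions. This proves the coverage statement.

At each $x$, at least half of any $K$ numbers are at least as far from $\mu(x)$ as their median is. Taking the positive part does not increase the loss. Thus
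$$\mathcal D(\underline\mu)\le\frac2K\sum_k\mathcal D(\widehat\mu_k-W_k),$$
and the corresponding inequality holds for $\overline\mu$. By (5.6), both expectations are $\lesssim R_N\lesssim R_{n/K}$.

On the coverage event, $\mathcal E(\underline\mu)\le\mathcal D(\underline\mu)$ by (5.3). Markov's inequality and Proposition 3.5 give the last assertion. ∎

### Proof of Theorem 3.4

We use the selection scheme of Baraud, Birgé and Sart (2017), with a clipped difference of relative losses. For functions $f,f'\ge0$, let $\Phi(f,f')$ be
$$(1-f(X)/T)^2-(1-f'(X)/T)^2$$
clipped to $[-H_0,H_0]$.

**Lemma 5.4.** *Under H1, there are $H_0,c,c'>0$, depending only on $\kappa$, such that*
$$\mathbb E\,\Phi(f,f')\ge c\,\mathcal D(f)-c'\mathcal D(f'),\qquad\mathbb E\,\Phi(f,f')^2\le c'\{\mathcal D(f)+\mathcal D(f')\}.$$

*Proof.* We prove both bounds conditionally on $X$. Put $y=f/\mu$ and $y'=f'/\mu$. If $|y'-1|\ge1$, both follow from $|\Phi|\le H_0$. So assume that $0<y'<2$. Put $y_0=\sqrt{2\kappa}\,(1+\sqrt{8\kappa})$ and take $H_0\ge8\kappa$.

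Suppose first that $y\ge y_0$. The second bound is again trivial. Moreover,
$$\Phi\ge\min\{H_0,(1-y\xi)^2\}-(1-y'\xi)^2.$$
By (5.1), the first term has mean at least 2. The second has mean $1-s+s(y'-1)^2\le1$. So $\Phi$ has conditional mean at least 1.

Suppose now that $y<y_0$. The unclipped difference has mean $s\{(y-1)^2-(y'-1)^2\}$. Its second moment is at most $c_3\{(y-1)^2+(y'-1)^2\}$, with $c_3=c_3(\kappa)$. Clipping changes the mean by at most this second moment divided by $H_0$. It suffices to take $H_0\ge2\kappa c_3$. ∎

On $\lfloor n/2\rfloor$ observations, compute the estimator of Theorem 3.1 for each $(\beta_j,L_j)$ with $j\le n$. Let $f_j$ be its positive part, and write $\mathcal D_j=\mathcal D(f_j)$.

From the remaining observations take two subsamples of size $N=\lfloor n/4\rfloor$. Use the first for Step 2. On the second, let $\mathbb T_{jk}$ be the average of $\Delta\,\Phi(f_j,f_k)$. This is observable, and $\mathbb T_{jk}=-\mathbb T_{kj}$. Put $\pi_j=c_4\log(1+j)/N$, and define $\widetilde\mu=f_{\widehat\jmath}$, where $\widehat\jmath$ minimizes
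$$\Upsilon_j=\pi_j+\max_k(\mathbb T_{jk}-\pi_k).$$

Condition on everything except the last subsample. The mean of $\mathbb T_{jk}$ differs from $\mathbb E\Phi(f_j,f_k)$ by at most $(\int\chi^2dF)^{1/2}(\mathbb E\Phi^2)^{1/2}$. Apply Lemma 5.4 and (A2), with a union bound weighted by $(1+j)^{-2}(1+k)^{-2}$. If $c_4=c_4(\kappa,g)$ is large enough, then with probability at least $1-e^{-t}$, for all $j,k$,
$$\mathbb T_{jk}\ge c\,\mathcal D_j-c'\mathcal D_k-\pi_j-\pi_k-\eta,\qquad\eta=c'\Big(\int\chi^2dF+\frac tN\Big).$$
On this event, for every $k$,
$$c\,\mathcal D_{\widehat\jmath}-c'\mathcal D_k-2\pi_k-\eta\le\Upsilon_{\widehat\jmath}\le\Upsilon_k\le c'\mathcal D_k+2\pi_k+\eta .$$
Integrate over $t$. Proposition 3.7 and Theorem 3.1 then give the first claim.

For the second claim, replace $L$ by a rational number in $[L,2L]$, and let $j$ be the index of the resulting pair. Since $R_n\gtrsim1/n$, the constant absorbs both the term $\log(1+j)/n$ and the sample sizes $n<j$. ∎

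### Proof of Corollary 4.1

The polynomial $m$ has degree at most $\ell$, so Theorem 3.2 applies. It remains to compute $R_n^*$. Write $w(x)=x_1+\dots+x_k$, and call the part of the cube where $w=0$ the face. Put
$$h=n^{-q/(\beta k+q(d-k))},\qquad\text{so that}\qquad h^{\beta k/q}=h^{k-d}/n .$$

*Lower bound.* Packing the cube with balls of radius $n^{-1/(2\beta+d)}$ gives Stone's term. There is also a packing by $\gtrsim h^{k-d}$ balls of radius $h$ centred on the face. Each has $J\gtrsim h^{d-k}h^{\beta k/q}=1/n$. This gives the second term.

*Upper bound.* Consider a packing whose balls meet the cube. Call a ball *near* if it contains a point of the cube where $w<r_j/2$, and *far* otherwise.

Let $t\le1$. At most $O(t^{k-d})$ near balls have radius at least $t$. The near balls of smaller radius contribute at most $\int\psi_x(t)\,dx$ in total.

* If $k<2q$, this integral is $O(t^{\beta k/q})$. Taking $t=h$ gives the second term of the rate.
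* If $k\ge2q$, it is $O(t^{2\beta}\log(2/t))$. Taking $t=n^{-1/(2\beta+d-k)}$ gives less than Stone's term.

Group the far balls by the dyadic number $v$ such that the infimum of $w$ over their intersection with the cube lies in $[v,2v)$. The balls of group $v$ have radius at most $4v$, and they lie in a set of volume $O(v^k)$. Splitting them at any radius $t$ bounds their contribution by a constant times
$$\frac{v^kt^{-d}}n+v^{k-2q}\min(t,v)^{2\beta}.$$
Optimizing over $t$ gives
$$\min\{n^{-2\beta/(2\beta+d)}v^{\tau},\ v^{k+2\beta-2q}\},\qquad\tau=k-\frac{2qd}{2\beta+d}.$$
If $\tau>0$, the sum over $v$ is at most a constant times Stone's term.

If $\tau\le0$, then $k<2q$ and $k<d$. The two bounds cross at $v_1=n^{-1/(d+2\beta-2q)}$, and the sum is $O(v_1^{k-d}\log n/n)$. Now $h=n^{-1/(d+(\beta-q)k/q)}$, so $v_1/h$ grows like a positive power of $n$. The sum is therefore $O(h^{k-d}/n)$. ∎

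### Proof of Corollary 4.2

Put $h=n^{-1/(\beta\gamma+d)}$. In a packing, at most $O(h^{-d})$ balls of radius at least $h$ meet the cube. The smaller balls contribute at most
$$\int\psi_x(h)\,dP\le A_0L^\gamma h^{\beta\gamma}.$$
Hence $R_n^*\lesssim h^{\beta\gamma}$, and Theorem 3.1 gives the upper bound.

For the converse, let $P$ spread mass $h^{\beta\gamma}$ uniformly on $[0,1/2]^d$ and put the remaining mass at $(1,\dots,1)$. Let $m=h^\beta+\phi_0$. Here $\phi_0\in\mathcal H(\beta,L/2)$ is a fixed nonnegative function that vanishes on $[0,1/2]^d$ and is positive at $(1,\dots,1)$. Then $\int m^{-\gamma}dP$ is bounded uniformly in $n$.

There is a packing by $\gtrsim h^{-d}$ balls of radius $h$, each with $J\gtrsim h^{\beta\gamma+d}=1/n$. Theorem 3.2 gives the lower bound. ∎

### Proof of Proposition 4.3

Let $P_n$ be uniform on $N_0=\lceil8n/\log n\rceil$ points. Place them so far apart that any values in $[0,1]$ at these points extend to a function in $\mathcal H(\beta,L)$. Take $m_n=1/n$ and $C=\infty$.

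Give each point one of two types, independently and with equal probabilities.

* At a point of type I, $T=1$.
* At a point of type II, $T$ equals $1$ or $1/n$ with equal probabilities. Then $1/n\le\mu\le2/n$ and $s\ge1/2$.

All these laws belong to $\mathcal M(m_n,P_n)$, and $R_n^*\le N_0/n$.

At least $3N_0/4$ points carry at most $\frac12\log n$ observations. With probability tending to one, at least $N_0/3$ of these points have type I. Let $\mathcal S$ be the set of points that carry at most $\frac12\log n$ observations, all equal to 1, and at which $\widehat f\ge1/2$.

If $\#\mathcal S\le N_0/6$, then on the preceding event $\widehat f<1/2$ at $N_0/6$ or more points of type I. Hence $\mathcal E(\widehat f)\ge1/24$.

Suppose instead that $\#\mathcal S>N_0/6$. Given the data, the types are independent. A point of $\mathcal S$ with $k$ observations has type II with probability $1/(1+2^k)\ge1/(2\sqrt n)$. So, with conditional probability tending to one, some point of $\mathcal S$ has type II. In that case (5.3) gives
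$$\mathcal E(\widehat f)\ge\frac{(n/4-1)^2}{2N_0}\ge1$$
for large $n$.

These bounds are uniform in $\widehat f$, and the supremum over laws is at least the average over types. ∎

### Proof of Theorem 4.4

The upper bound follows from Theorem 3.1 and Corollary 4.1, with $d=\beta=2$ and $k=q=1$.

Let $f_K(z)$ be the value at $z\in[0,1]^2$ of one of the three estimators, computed from $K$ observations with the whole square as window. We claim that there are $\eta\in(0,1/4]$ and $c>0$ such that
$$\mathbb E\min\{1,(f_K(z)/z_1-1)^2\}\ge c\quad\text{whenever }z_1>0\text{ and }z_1\sqrt K\le2\eta. \tag{5.7}$$
This is clear for $K<3$. If the claim fails, there is a sequence of pairs $(K,z)$ with $K\ge3$, $z$ convergent, $z_1\sqrt K\to0$, and $f_K(z)/z_1\to1$ in probability.

If $K$ is constant along a subsequence, then $f_K(z)$ converges to an almost surely nonzero limit while $z_1\to0$. This is impossible, so $K\to\infty$. Each estimator now leads to a contradiction.

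1. For the classical fit, $\sqrt K(f_K(z)-z_1)$ has a nondegenerate normal limit, whereas it would have to tend to zero.
2. For the log-linear fit, $f_K(z)$ tends in probability to a positive constant.
3. For the local constant relative fit, $\mathbb P(1/T>t)\sim\mathbb E[\varepsilon^{-1}]/t$. By (A3), $Kf_K/\log K$ has a nondegenerate limit law on $(0,\infty)$. So no deterministic normalization of $f_K$ converges to one.

This proves (5.7).

Now fix $x$ with $0<x_1\le\eta n^{-1/2}$. If $h(x)<x_1$, the window is empty with probability at least $1-4\eta^2\ge1/2$, and the loss at $x$ is then one.

Otherwise, the window meets the square in a rectangle $[0,w]\times I$ with $|I|\le2w$. With probability at least $1/2$, the number $K$ of points in it is at most $4nw^2$. Condition on $K$, map the rectangle onto the unit square, and divide the lifetimes by $w$. All three estimators are equivariant under this change. Their value at $x$ thus has the law of $wf_K(z)$, where $z_1=x_1/w$ and $z_1\sqrt K\le2\eta$.

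By (5.7), the expected loss at $x$ is at least $c/2$. Integrating over the strip $x_1\le\eta n^{-1/2}$ gives the lower bound. ∎

## 6. Appendix

**(A1) Kaplan–Meier variance** (Gill, 1980). Assume independent censoring with $G$ continuous, and let $\overline G(t)>0$. In the notation of the proof of Proposition 3.7, the martingale representation of the product-limit estimator gives
$$\mathbb E\Big(\frac{\overline G_N(t)}{\overline G(t\wedge Y^*)}-1\Big)^2=\mathbb E\int_0^t\Big(\frac{\overline G_N(u-)}{\overline G(u)}\Big)^2\frac{1_{\{Z(u)>0\}}}{Z(u)}\,d\Lambda(u).$$

**(A2) Bernstein's inequality.** Let $Z_1,\dots,Z_N$ be i.i.d. with $|Z_i|\le H$. For $t>0$, with probability at least $1-e^{-t}$,
$$\frac1N\sum_iZ_i\ge\mathbb EZ_1-\sqrt{\frac{2t\,\mathbb EZ_1^2}N}-\frac{2Ht}N .$$

**(A3) Heavy-tailed sums** (Feller, 1971, Sections VII.7 and XIII.6). Let $Z_i>0$ be i.i.d. with $\mathbb P(Z_1>t)\sim a/t$ for some $a>0$. Then $\sum_{i\le K}Z_i/(K\log K)\to a$ in probability, and $\sum_{i\le K}Z_i^2/K^2$ converges in law to a positive stable variable of index $1/2$.

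## 7. Conclusion

Under H1–H3, the quantity $R_n(m,P)$ gives the minimax capped relative error for every design and every smooth lower envelope. Local polynomial relative least squares attains it. The criterion succeeds because the weights $1/T_i^2$ follow the local precision of the data even where $\mu$ varies by orders of magnitude within one cell. Theorem 4.4 shows that this can improve the rate of convergence.

For the uncapped error, our predictor needs $\beta$ and $L$, and its risk is determined only up to a factor $\log n$. Proposition 4.3 shows that this factor is needed for some classes, but we have not determined for which ones. Covariate-dependent censoring and censoring that violates H3 are not covered.
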